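# HOW MUCH NOISE CAN BROYDEN'S METHOD WITH A SUITABLE LINE SEARCH TOLERATE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g(x)=0$ be a square system of order $n$ whose values can be computed only up to arbitrary errors of known size $\eta$. Suppose that on a compact level set $g$ is bi-Lipschitz with lower constant $\sigma_0$ and has a Jacobian with Lipschitz constant $\tau$. We show that Broyden's update, with a line search that stops at the noise level, reaches a residual of at most $501\eta$ whenever $\nu\equiv\tau\eta/\sigma_0^2\le10^{-3}$. The initial matrix is arbitrary, and the initial residual need only lie $O(\eta)$ below the top level. Neither constant depends on $n$ or on the condition number, and the cost is polynomial. In contrast, estimating the Jacobian, or solving $n+1$ consistent equations in $n$ unknowns, requires in the worst case a number of evaluations exponential in $\nu^2n$. Finally, examples on bounded domains show that no method of polynomial cost allows $10^{-3}$ to be replaced by a function of $n$ that tends to infinity.

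## 1. Introduction and assumptions

Griewank [7] proved that Broyden's method [2] for

$$g(x)=0\quad\text{with}\quad g:\mathcal D\subset\mathbf R^n\to\mathbf R^n$$

converges from an arbitrary initial matrix, provided that one uses a suitable line search and admits null vectors as search directions. His scheme never resets the matrix to a divided difference Jacobian. He also remarks that rounding errors will terminate an otherwise infinite line search, and expects the resulting update to be useful.

We ask how large the errors may be before a scheme of this kind breaks down. One might expect a method without back-up devices to be more fragile than one that has them. In high dimensions the opposite is true: secant updating succeeds at noise levels where no useful estimate of the Jacobian can be obtained at polynomial cost.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $|\cdot|$ the Frobenius norm. Our assumptions are as follows.

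– The domain $\mathcal D$ is open and $g$ is continuous. An evaluation at $x\notin\mathcal D$ reports infeasibility. An evaluation at $x\in\mathcal D$ returns a vector $f(x)$ with

$$\|f(x)-g(x)\|\le\eta. \tag{1.1}$$

The bound $\eta>0$ is known. The error is otherwise arbitrary and may depend on the preceding evaluations.

– The level set $\Omega\equiv\{x\in\mathcal D:\|g(x)\|\le\omega\}$ is compact, and $g$ has a continuous Jacobian $G$ near $\Omega$. There are positive constants such that for $x,x+d\in\Omega$ and $s\in\mathbf R^n$

$$\sigma_0\|d\|\le\|g(x+d)-g(x)\|\le\sigma_1\|d\|,\qquad \sigma_0\|s\|\le\|G(x)s\|\le\sigma_1\|s\|, \tag{1.2}$$

$$\|G(x+d)-G(x)\|\le\tau\|d\|,\qquad \|g(x+d)-g(x)-G(x)d\|\le\tfrac12\tau\|d\|^2. \tag{1.3}$$

– The value $f_0$ computed at the starting point $x_0$ satisfies

$$\|f_0\|+52\eta\le\omega. \tag{1.4}$$

Conditions (1.2) and (1.3) are the inequalities (1.4)–(1.6) and (2.20) of [7]. We abbreviate

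$$\Lambda\equiv\sigma_0^2/\tau,\qquad \nu\equiv\eta/\Lambda,\qquad h\equiv\|f_0\|/\Lambda,\qquad \kappa\equiv\sigma_1/\sigma_0 .$$

A forward difference with increment $\delta$ has an error of at most $\tau\delta/2+2\eta/\delta$, and the least value of this bound is $2\sigma_0\sqrt\nu$. The errors in $n$ columns can add up to $\sqrt n$ times as much in the spectral norm. Hence the usual guarantee $\|B-G\|<\sigma_0$ for a difference Jacobian $B$ requires $\nu<1/(4n)$.

We study instead the following variant of the scheme in [7].

- (i) Choose any $B_0\in\mathbf R^{n\times n}$ and set $k=0$.
- (ii) Stop if $\|f_k\|\le500\eta$. Otherwise choose $s_k\ne0$ with $B_ks_k=-f_k$ or $B_ks_k=0$.
- (iii) Find $\alpha_k>0$ by the line search of Section 2. Put $d_k=\alpha_ks_k$ and $z_k=f(x_k+d_k)-f_k$, using the value computed in that search.
- (iv) Set $B_{k+1}=B_k+(z_k-B_kd_k)d_k^T/\|d_k\|^2$.
- (v) If $\|z_k\|>50\eta$, set $x_{k+1}=x_k+d_k$ and $f_{k+1}=f_k+z_k$. Otherwise set $x_{k+1}=x_k$ and $f_{k+1}=f_k$. Increment $k$ and return to (ii).

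The only problem constant that the scheme needs is $\eta$. Our results are these.

(a) If $\nu\le10^{-3}$, the scheme stops after polynomially many iterations.

(b) In the worst case, estimating $G(x_0)$ with relative error below one requires a number of evaluations exponential in $\nu^2n$. So does reducing by ten per cent the residual of $n+1$ consistent equations in $n$ unknowns.

(c) On certain linear square systems over a ball, every successful method needs $\Omega(\nu^2n)$ sequential rounds, unless it makes exponentially many evaluations in $\nu^2n$.

(d) For every $p$ there are square systems over a ball, with $\kappa\le4$ and with $\nu$ and $h$ bounded independently of $n$, on which $n^p$ evaluations do not suffice.

The global theories of Griewank [7] and of Li and Fukushima [11] assume exact values. Dennis and Walker [4] treat inaccurate values locally, starting from a good matrix. The closest global result known to us is that of Xie, Byrd and Nocedal [14] for the BFGS method on strongly convex functions, and we take from them the idea of bounding the difference interval from below. A recent method for minimization with inexact function values is given in [8]. In those settings an approximate gradient of the merit function is supplied, which is not the case here. Our error bookkeeping resembles that for dead-zone estimators in adaptive control [6].

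The lower bounds use the hiding of random directions behind small errors, as in [5] and [13], and Nemirovski's technique of disclosing one direction per round [12]. Hidden paths were used for fixed point problems in [9]. Lower bounds for nonlinear systems with exact derivatives are given in [15]. We have not found the assertions (a)–(d) for nonlinear systems in the literature.

Assertion (a) is proved in Section 2, assertions (b) and (c) in Section 3, and assertion (d) in Section 4. Section 5 discusses what remains open.

## 2. A line search with a noise floor

Write $G_k=G(x_k)$ and $z(\alpha)=f(x_k+\alpha s_k)-f_k$. A trial multiplier $\alpha>0$ *passes* if the trial point is feasible and

$$\|z(\alpha)\|\le50\eta\qquad\text{or}\qquad\|f_k+z(\alpha)\|\le\|f_k\|-\tfrac12\|z(\alpha)\|. \tag{2.1}$$

The second alternative implies the acceptance test of [7], with $q_k\ge3/4$ in the notation used there.

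The search starts from any positive multiplier, the natural choice being 1. If this passes, it is doubled until a trial fails. If it fails, it is halved until a trial passes. In either case we obtain a multiplier such that

$$\alpha_k\text{ passes and }2\alpha_k\text{ fails}. \tag{2.2}$$

By (v) and (2.1) the norms $\|f_k\|$ never increase. A passing trial point therefore has $\|g\|\le\|f_0\|+51\eta$ and lies in $\Omega$. In particular all iterates lie in $\Omega$, and all sufficiently large multipliers fail.

Suppose $x_k+d\in\Omega$, and let $\Delta=g(x_k+d)-g(x_k)$ and $p=G_kd$. By (1.2) both vectors have length at least $\sigma_0\|d\|$, so that (1.3) gives

$$\|\Delta-p\|\le\|p\|\min\{\|p\|,\|\Delta\|\}/(2\Lambda). \tag{2.3}$$

The computed difference lies within $2\eta$ of $\Delta$. We assume in this section that $\nu\le10^{-3}$. Before termination we then have

$$r_k\equiv\min\{\|f_k\|/10,\ \Lambda/20\}\ge50\eta. \tag{2.4}$$

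**LEMMA 1.** *Let $p=\alpha G_ks_k$. Whatever the errors, $\alpha$ passes if $\|p\|\le40\eta$. It also passes if $\|p\|\le\frac52r_k$ and*

$$\|(B_k-G_k)s_k\|\le\tfrac14\|G_ks_k\|. \tag{2.5}$$

*In particular the line search is finite.*

PROOF. Consider the segment from $x_k$ to the trial point. If $\|g\|<\omega$ at each of its points that belongs to $\Omega$, then these points form an open and closed subset, and the whole segment lies in $\Omega$.

In the first case (2.3) gives $\|\Delta\|\le41\eta$ at every such point, and hence $\|g\|\le\|f_0\|+42\eta<\omega$. Thus the trial point lies in $\Omega$ and $\|z(\alpha)\|\le43\eta$.

In the second case (2.5) excludes $B_ks_k=0$. Therefore $B_ks_k=-f_k$, and $p$ makes with $-f_k$ an acute angle whose sine is at most $1/4$. Since $\|p\|\le\|f_k\|/4$,

$$\|f_k+p\|^2\le\|f_k\|^2-\left(\tfrac{\sqrt{15}}2-\tfrac14\right)\|f_k\|\,\|p\|\le\left(\|f_k\|-\tfrac45\|p\|\right)^2 .$$

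Since also $\|p\|\le\Lambda/8$, inequality (2.3) gives $\|\Delta-p\|\le\|p\|/16$ if the trial point lies in $\Omega$. The same estimates hold for smaller multipliers. They show that $\|g\|\le\|f_k\|+\eta<\omega$ at the points of the segment in $\Omega$, so again the whole segment lies in $\Omega$.

By the first case we may suppose $\|p\|>40\eta$. Then $\|z(\alpha)-p\|\le\|p\|/16+2\eta\le\|p\|/8$, and

$$\|f_k+z(\alpha)\|\le\|f_k\|-\left(\tfrac45-\tfrac18\right)\|p\|\le\|f_k\|-\tfrac12\|z(\alpha)\|,$$

which completes the proof.

We now show that each iteration either reduces the residual substantially or brings the matrix closer to the Jacobian. The matrix need never become a good approximation in norm.

**THEOREM 2.** *Assertion (a).*

*Suppose that (1.1)–(1.4) hold, $\nu\le10^{-3}$ and $\|f_0\|>500\eta$. Let $\beta=|B_0-G_0|/\sigma_0$. Then the scheme stops at a point with $\|g(x_k)\|\le501\eta$ after at most*

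$$40h+20\ln(\|f_0\|/\eta)+50\left[\beta^2+\kappa^2(1+h)+12nh^2\right] \tag{2.6}$$

*iterations.*

PROOF. Call iteration $k$ *long* if $\|z_k\|>r_k$, and *short* otherwise.

By (2.1) and (2.4), a long iteration reduces $\|f_k\|$ by at least $r_k/2$. There are at most $40h$ long iterations with $r_k=\Lambda/20$. Each of the others multiplies $\|f_k\|$ by at most $0.95$, so their number is at most $20\ln(\|f_0\|/\eta)$. This accounts for the first two terms of (2.6). Since $\eta/r_k\le1/50$, the same classification gives

$$\sum_{k\text{ long}}(\eta/r_k)^2\le\frac1{2500}\left(40h+\frac1{1-0.95^2}\right)\le\frac{1+h}{50}. \tag{2.7}$$

Whenever the iterate moves, the true difference satisfies $0.96\|z_k\|\le\|\Delta\|\le1.04\|z_k\|$. By (2.1) the corresponding $\|z_k\|$ sum to at most $2\|f_0\|$. Hence (1.2) yields

$$\tau\sum_k\|x_{k+1}-x_k\|\le2.08\,\sigma_0h. \tag{2.8}$$

Put $e_k=\|z_k-G_kd_k\|/\|d_k\|$. The update changes $B_k$ only in the direction $d_k$, so that

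$$|B_{k+1}-G_k|^2=|B_k-G_k|^2-\frac{\|(B_k-G_k)d_k\|^2}{\|d_k\|^2}+e_k^2 . \tag{2.9}$$

At a long iteration we have

$$e_k\le\tfrac12\tau\|d_k\|+2\eta/\|d_k\|\le\tfrac12\tau\|d_k\|+3\sigma_1\eta/r_k .$$

Together with (2.7) and (2.8) this gives

$$\sum_{k\text{ long}}e_k^2\le3\sigma_0^2h^2+\sigma_1^2(1+h). \tag{2.10}$$

Now consider a short iteration, and let $p=G_kd_k$. Since $2\alpha_k$ failed, Lemma 1 shows that $\|p\|>20\eta$. Moreover $\|\Delta\|\le r_k+2\eta\le0.052\Lambda$. It follows from (2.3) that

$$\|z_k-p\|\le0.026\|p\|+2\eta\le\|p\|/7 .$$

Consequently $\|p\|\le\frac76r_k$ and $\|2p\|<\frac52r_k$. By Lemma 1 the failure of $2\alpha_k$ means that (2.5) is violated. Substituting into (2.9) we find

$$|B_{k+1}-G_k|^2\le|B_k-G_k|^2-\left(\frac1{16}-\frac1{49}\right)\frac{\|p\|^2}{\|d_k\|^2}\le|B_k-G_k|^2-\frac{\sigma_0^2}{25}. \tag{2.11}$$

It remains to allow for the movement of $G_k$, as in Theorem 4 of [7]. Let $N_k$ be the number of short iterations before $k$, and define $V_k\ge0$ by

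$$V_k^2=|B_k-G_k|^2+\frac{\sigma_0^2}{25}N_k+\sum_{j\ge k,\ j\text{ long}}e_j^2 .$$

By (2.9), (2.11) and the triangle inequality,

$$V_{k+1}\le V_k+|G_{k+1}-G_k|\le V_k+\sqrt n\,\tau\|x_{k+1}-x_k\| .$$

Thus $V_k\le V_0+3\sqrt n\,\sigma_0h$ for all $k$, and (2.10) implies

$$N_k\le50\left[\beta^2+3h^2+\kappa^2(1+h)+9nh^2\right].$$

This proves (2.6). The bound on the final residual follows from (ii) and (1.1).

**COROLLARY 3.** *Under the assumptions of Theorem 2, every $\|d_k\|$ lies in the interval $[20\eta/\sigma_1,\ 3\|f_0\|/\sigma_0]$. A line search whose first trial step has its length in this interval needs at most $\log_2(\kappa\|f_0\|/\eta)$ evaluations.*

PROOF. Lemma 1 and (2.2) give $\|G_kd_k\|>20\eta$, and (2.1) gives $\|z_k\|\le2\|f_0\|$. The first assertion now follows from (1.1) and (1.2). A search that starts from $\alpha$ makes at most $2+|\log_2(\alpha_k/\alpha)|$ trials, which gives the second.

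For $k\ge1$ the condition is met without knowledge of $\sigma_0$ or $\sigma_1$ by starting from the length $\|d_{k-1}\|$. With $B_0=0$ we have $\beta^2\le n\kappa^2$. For fixed $\kappa$, $h$ and $\nu$ the total cost is then $O(n)$ evaluations.

The final accuracy is optimal up to a constant factor, since the functions $g+c$ with $\|c\|\le\eta$ can all produce the same data.

## 3. Divided differences and overdetermined systems

From now on a *method* is any procedure, possibly randomized, that obtains its information through (1.1). It may know all the constants, and only its evaluations are counted.

For a uniformly distributed unit vector $v\in\mathbf R^d$ and fixed $x$, the standard bound for spherical caps states that $|v^Tx|>t\|x\|$ has probability at most $2e^{-dt^2/2}$. Now let $P$ project onto a uniformly random subspace of dimension $l$. Applying the cap bound to a $\frac12$-net of at most $5^l$ points in the unit sphere of that subspace, we obtain

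$$\operatorname{Prob}\{\|Px\|>t\|x\|\}\le2\cdot5^l\,e^{-dt^2/8}. \tag{3.1}$$

Our nonlinear examples are built from slow twists of the kind studied by John [10]. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$.

**LEMMA 4.** *Let $K$ be real and skew-symmetric with $\|K\|\le\pi$. Let $0<\varepsilon\le1$ and $\rho=e^{2\pi/\varepsilon}$, and let $\theta(t)$ be either $\chi(\ln t/\ln\rho)$ or one minus this function. Then*

$$W(y)=\exp(\theta(\|y\|)K)\,y$$

*is a smooth bijection that preserves norms. Both $W$ and $W^{-1}$ have Lipschitz constant $1+\varepsilon$, and the second derivative of $W$ is bounded by an absolute constant $C_0$.*

PROOF. The exponential is orthogonal, and the inverse is obtained by replacing $K$ with $-K$. With $t=\|y\|$, the Jacobian is

$$\exp(\theta K)\left(I+\theta'(t)Kyy^T/t\right).$$

Since $\pi t|\theta'(t)|\le\varepsilon$, its norm is at most $1+\varepsilon$. The second derivative is bounded by an absolute multiple of $|\theta'|+t\theta'^2+t|\theta''|$. This vanishes for $t\le1$ and is $O(1/t)$ otherwise.

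**THEOREM 5.** *Assertion (b).*

*Consider functions on all of $\mathbf R^n$ that satisfy (1.2) and (1.3) everywhere with $\sigma_0=\frac12$, $\sigma_1=2$ and $\tau=C_0$, and that have a root and satisfy $\|g(0)\|=1$. Let $\eta<0.1$. For a method making at most $N$ evaluations put*

$$\delta=50(N+1)e^{-c\nu^2n},$$

*where $c>0$ is a suitable absolute constant.*

*(1) Suppose the method returns a matrix $B$. For some such $g:\mathbf R^n\to\mathbf R^n$ and some admissible errors, $\|B-G(0)\|\ge\|G(0)\|$ with probability at least $\frac12-\delta$.*

*(2) Suppose the method returns a point $x$. For some such $g:\mathbf R^n\to\mathbf R^{n+1}$ and some admissible errors, $\|g(x)\|>0.9$ with probability at least $1-\delta$.*

PROOF. Use Lemma 4 with $\varepsilon=1$, taking the profile that equals 1 on $[0,1]$ and 0 on $[\rho,\infty)$.

For (1), let $P$ project onto a random plane, and let $K$ generate the rotation through $\pi$ in that plane. Fix a unit vector $b$ and compare

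$$g(x)=W(x)-b\qquad\text{with}\qquad\bar g(x)=x-b .$$

Their Jacobians at the origin are the orthogonal matrices $I-2P$ and $I$, whose distance is 2.

For (2), regard $\mathbf R^n$ as the orthogonal complement of a unit vector $b\in\mathbf R^{n+1}$. Choose a random unit vector $v\in\mathbf R^n$, and put $P=vv^T$ and $K=\frac\pi2(bv^T-vb^T)$. Define $g$ and $\bar g$ on $\mathbf R^n$ by the same formulae. Then $g(v)=0$, whereas $\|\bar g\|\ge1$ everywhere.

In both cases $g=\bar g$ for $\|x\|\ge\rho$, and $\|g(x)-\bar g(x)\|\le2\|Px\|$ elsewhere. Let an evaluation return $\bar g(x)$ whenever this is admissible, and $g(x)$ otherwise.

Now run the method on the exact values of $\bar g$. The at most $N+1$ points that it evaluates or returns are independent of $P$. We apply (3.1) with $t=\eta/(2\rho)$ and note that $\nu=4C_0\eta$. With probability at least $1-\delta$, we have $\|g-\bar g\|\le\eta$ at all these points. In that event the run on $g$ is the same as the run on $\bar g$.

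In case (2) the returned point then satisfies $\|g(x)\|\ge1-\eta$. In case (1), if $\|B-I\|\ge1$ with probability at least $\frac12$, then $\bar g$ is the required function. Otherwise $\|B-(I-2P)\|>1$ with probability at least $\frac12-\delta$ in the run on $g$. In both cases averaging over $P$ provides a fixed function, which completes the proof.

For fixed $\nu\le10^{-3}$, the square systems in this theorem are solved by our scheme with $O(n)$ evaluations. Estimating their Jacobians takes exponentially many.

One might still hope that an inaccurate difference Jacobian would serve for a few Newton-like steps. The next result excludes this. We say that a method works in *rounds* if the points of each round are chosen before any of their values is seen. A difference Jacobian thus costs one round.

**THEOREM 6.** *Assertion (c).*

*Let $\eta\le10^{-3}$ and $m=\lfloor n\eta^2/4000\rfloor\ge1$. Consider $g(x)=Ux-b$ on the ball $\|x\|<4$, with $U$ orthogonal and $\|b\|=1$. For every method that makes at most $N$ evaluations in fewer than $m$ rounds, there are such a function and admissible errors for which the returned point satisfies $\|g(x)\|\le0.9$ with probability at most $2(N+1)e^{-2m}$.*

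PROOF. Choose a uniformly random orthonormal system $u_0,\dots,u_m$, and put $b=u_0$. Let $Uu_i=u_{i+1}$ for $i<m$ and $Uu_m=u_0$, and let $U$ be the identity on the orthogonal complement. The root is $u_m$.

Disclose $u_0$ at the outset. In round $k=0,\dots,m-2$, answer at feasible points with

$$x+\sum_{i\le k}(u_i^Tx)(u_{i+1}-u_i)-b .$$

The error is at most $2\|P_kx\|$, where $P_k$ projects onto the span of $u_{k+1},\dots,u_m$.

The points of round $k$ depend only on $u_0,\dots,u_k$ and the random choices of the method. Given these, the range of $P_k$ is uniformly distributed in a space of dimension at least $n/2$. By (3.1) with $t=\eta/8$, each point violates $\|P_kx\|\le\eta/2$ with probability at most

$$2\cdot5^me^{-n\eta^2/1024}\le2e^{-2m}.$$

The same holds for the returned point, with $k=m-1$.

If there is no violation, all answers are admissible and the returned point has $\|g(x)\|=\|x-u_m\|\ge1-\eta/2$. We replace any inadmissible answer by the true value and average over the $u_i$, which completes the proof.

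These problems satisfy our assumptions with $x_0=0$, $\omega=2$ and $\sigma_0=\sigma_1=\tau=1$, so that $\nu=\eta$.

Broyden's method nearly attains the bound. Forward differences with unit increment give a matrix $B_0$ with $\beta^2\le4n\eta^2$. Since $g$ is affine, we may take $\tau$ arbitrarily small in (2.6). By Corollary 3 all possible trials of a line search fit into one round. Hence $O(n\eta^2+\ln(1/\eta))$ rounds suffice.

## 4. Necessity of a bound on the noise

When $\nu$ is large, $g$ may be strongly nonlinear on the smallest scale at which differences can be observed. We use this to nest the construction of Theorem 6 inside itself.

**THEOREM 7.** *Assertion (d).*

*There is an absolute constant $C$ with the following property. For each integer $p\ge1$ there are $\tau$ and $\eta$, independent of $n$, for which $\nu\le C^p$ with $\sigma_0=\frac12$. For all sufficiently large $n$ and every method making at most $n^p$ evaluations, there are a smooth $g$ on a ball in $\mathbf R^n$ and admissible errors such that:*

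*(1) the assumptions (1.1)–(1.4) hold with $\sigma_0=\frac12$, $\sigma_1=2$ and $x_0=0$, and $9000\eta\le\|g(0)\|\le11000\eta$;*

*(2) with probability at least $0.9$, the returned point does not satisfy $\|g(x)\|\le0.9\|g(0)\|$.*

PROOF. Put

$$J=2p+1,\quad\varepsilon=\frac1{8J},\quad\rho=e^{2\pi/\varepsilon},\quad\eta=4J(\rho+1),\quad R=10^4\eta .$$

These numbers stay fixed while $n\to\infty$, and all terms $o(1)$ below are uniform in the points and indices concerned. Let $m$ be the largest odd integer not exceeding $\sqrt n$, and let $T=m^J$. Then $T-2\ge n^p$ for large $n$.

*The function.* Let $u_0,\dots,u_{T-1}$ be independent centred Gaussian vectors in $\mathbf R^n$ with covariance $I/n$. For $1\le j\le J$, a *block of level $j$* is an index set

$$A=\{a,\ a+m^{j-1},\ \dots,\ a+(m-1)m^{j-1}\}$$

whose *base* $a\in[0,T)$ is a multiple of $m^j$. Blocks of the same level are disjoint. Let $U_A$ be the matrix with columns $u_i$, $i\in A$, in increasing order.

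Let $Z$ be the cyclic shift that takes each coordinate vector of $\mathbf R^m$ to the next. Since $m$ is odd, $Z$ is a rotation, and $Z=\exp K$ for a real skew-symmetric $K$ with $\|K\|\le\pi$. Let $W$ be the twist of Lemma 4 with the increasing profile, and put $\psi(\zeta)=W(\zeta)-\zeta$. Then $\psi$ has Lipschitz constant at most 3, and

$$\psi(\zeta)=0\ \text{ if }\|\zeta\|\le1,\qquad\|\psi(\zeta)-(Z-I)\zeta\|\le2\rho\ \text{ for all }\zeta. \tag{4.1}$$

Define

$$\Phi_j(x)=x+\sum_{A\text{ of level }j}U_A\psi(U_A^Tx),\qquad F=\Phi_J\circ\dots\circ\Phi_1,$$

and let $g(x)=F(x)-Ru_0$ on $\mathcal D=\{x:\|x\|<4R\}$. Informally, $F$ acts on the points $Ru_i$ as a counter in base $m$, with $\Phi_j$ advancing the $j$th digit. It returns to $Ru_0$ only from the last index.

*Verification of (1).* We use the following bound [3, Theorem II.13]. The singular values of an $n\times l$ matrix, $l\le n$, with independent centred Gaussian entries of variance $1/n$ lie within $\sqrt{l/n}+t$ of 1, except with probability $2e^{-nt^2/2}$.

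Let $s=\lceil50R^2\rceil+1$ and $t=n^{-1/4}$. There are only polynomially many unions $S$ of at most $2s$ blocks of one level. Hence, with probability $1-o(1)$, all of them satisfy

$$\|U_S^TU_S-I\|=o(1). \tag{4.2}$$

Assume (4.2), and call $A$ *active* at $x$ if $\|U_A^Tx\|\ge1$. If $\|x\|\le5R$, fewer than $s$ blocks of any level are active. Indeed, $s$ active blocks would give $s\le\|U_S^Tx\|^2\le50R^2$.

For $x$ and $x'$ in this ball, let $S$ be the union of the blocks of level $j$ active at either point. Put $\xi=U_S^T(x-x')$, and let $w$ have the components $\psi(U_A^Tx)-\psi(U_A^Tx')$. Then $\Phi_j(x)-\Phi_j(x')=x-x'+U_Sw$, so that

$$\|\Phi_j(x)-\Phi_j(x')\|^2=\|x-x'\|^2+\|\xi+w\|^2-\|\xi\|^2+o(1)\|w\|^2 . \tag{4.3}$$

The components of $\xi+w$ are differences of values of $W$. By Lemma 4,

$$\bigl|\,\|\xi+w\|^2-\|\xi\|^2\bigr|\le3\varepsilon\|\xi\|^2,$$

and the left side vanishes if $x'=0$. For large $n$ the right side of (4.3) therefore lies between $(1-4\varepsilon)\|x-x'\|^2$ and $(1+4\varepsilon)\|x-x'\|^2$. Moreover

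$$\|\Phi_j(x)\|=(1+o(1))\|x\|. \tag{4.4}$$

Since $4\varepsilon=1/(2J)$, every composition of consecutive maps $\Phi_j$ has bi-Lipschitz constants $\frac12$ and 2 on the ball of radius $4.5R$. This gives (1.2).

Only active blocks contribute to the second derivative of $\Phi_j$, which is thus bounded by $(1+o(1))C_0$. By the chain rule and the convexity of $\mathcal D$, (1.3) holds with $\tau$ an absolute multiple of $J$. Hence $\nu=4\tau\eta\le C^p$.

Finally take $\omega=2R$. By (4.2) we have $\|u_0\|=1+o(1)$, and by (4.4) the level set lies in the ball of radius $3.5R$. It is therefore compact, and (1.4) and the bounds on $\|g(0)\|$ hold.

*The errors.* Disclose $u_0$, and treat the returned point as one further evaluation. We construct the answer to the $t$th evaluation, $1\le t\le T-1$, from $u_0,\dots,u_t$ alone.

Let $t_j$ be the largest multiple of $m^j$ not exceeding $t$, so that $t_0=t$ and $t_J=0$. Let $A_j$ be the block of level $j$ with base $t_j$. It contains $t_{j-1}$, and its larger elements exceed $t$. Blocks of level $j$ with smaller base contain only indices below $t$. Those with larger base contain only indices above $t$.

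For the requested point $x\in\mathcal D$ put $y_0=x$ and

$$y_j=y_{j-1}+\sum_{\substack{A\text{ of level }j\\ \text{with base}<t_j}}U_A\psi(U_A^Ty_{j-1})+\sum_{\substack{i\in A_j\\ i<t_{j-1}}}(u_i^Ty_{j-1})(u_{i+m^{j-1}}-u_i). \tag{4.5}$$

The answer is $y_J-Ru_0$.

In the run with these answers, $y_0$ is independent of the $u_i$ with $i\ge t$, and each $y_j$ is independent of those with $i>t$. We apply the Gaussian tail bound to polynomially many inner products. With probability $1-o(1)$ we have, at every evaluation,

$$|u_i^Ty_j|\le n^{-1/3}\|y_j\|\qquad\text{if }i>t,\text{ or if }i=t\text{ and }j=0 . \tag{4.6}$$

Assume (4.2) and (4.6). We show by induction that

$$\|y_j\|\le4R+j(2\rho+2),\qquad u_{t_j}^Ty_j=o(1), \tag{4.7}$$

and that for $j\ge1$

$$\|y_j-\Phi_j(y_{j-1})\|\le2\rho+1. \tag{4.8}$$

For $j=0$, (4.7) follows from (4.6). Suppose it holds for $j-1$. Since $\sqrt m\,n^{-1/3}\to0$, the blocks with base above $t_j$ are inactive at $y_{j-1}$. Those with smaller base appear unchanged in (4.5). Only $A_j$ contributes to the difference in (4.8).

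Let $\zeta=U_{A_j}^Ty_{j-1}$, and obtain $\zeta'$ from it by setting to zero the entries with index at least $t_{j-1}$. By (4.6) and the induction hypothesis, $\|\zeta-\zeta'\|=o(1)$. The last sum in (4.5) equals $U_{A_j}(Z-I)\zeta'$. Thus (4.8) follows from (4.1) and (4.2). Together with (4.4) it gives the first part of (4.7).

For the second part, write $y_j-y_{j-1}=U_Sw$, where $S$ consists of $A_j$ and the active blocks, and $\|w\|=O(R)$. By (4.2),

$$u_{t_j}^Ty_j=u_{t_j}^Ty_{j-1}+w_{t_j}+o(1).$$

If $t_j<t_{j-1}$, then (4.5) shows that $w_{t_j}=-u_{t_j}^Ty_{j-1}$. If $t_j=t_{j-1}$, then $w_{t_j}=0$ and the induction hypothesis applies. This completes the induction.

*Verification of (2).* Each discrepancy (4.8) is at most doubled by the remaining maps. Hence

$$\|y_J-F(x)\|\le2J(2\rho+1)\le\eta,$$

and all answers are admissible. Since $t_J=0$, (4.7) gives $u_0^Ty_J=o(1)$. It follows that

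$$\|g(x)\|\ge\|y_J-Ru_0\|-\eta\ge R-\eta-o(1)>0.9\|g(0)\|$$

at every feasible point evaluated or returned.

Thus the method fails with probability $1-o(1)$, and this remains true conditionally on (4.2). We replace any inadmissible answer by the true value and average over the systems $u_i$ that satisfy (4.2). This yields a fixed function and completes the proof.

## 5. Summary and discussion

Under (1.1)–(1.4), Broyden's method with a noise floor in its line search tolerates errors up to a fixed multiple of $\sigma_0^2/\tau$ in every dimension. In Theorem 7 the quantities $\kappa$, $h$ and $\|g(x_0)\|/\eta$ are bounded for each $p$. Therefore no method whose cost is polynomial in these quantities and $n$ can replace that multiple by a function of $n$ tending to infinity.

The null vectors introduced in [7] explain why square systems are special. A square matrix either predicts a step to the root or annihilates some direction. One resolved difference in that direction then yields progress or exposes an error of order $\sigma_0$. A matrix with one more row can have full column rank and yet predict no reduction at all, leaving nothing to test. Theorem 5 shows that no other device fills this gap. It does not preclude the least squares extension hoped for in [7] when values are exact, but such an extension cannot have the same noise tolerance at polynomial cost.

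Several questions remain open. We do not know whether each fixed $\nu$ admits a polynomial bound whose degree grows with $\nu$, or whether the cost becomes exponential beyond a critical value. Theorems 6 and 7 use bounded domains, and we have not proved them for maps that satisfy (1.2) on all of $\mathbf R^n$. The lower bounds concern worst-case errors and do not apply to independent random errors, which can be averaged. Theorem 2 rests on (2.9) and does not cover sparse or partitioned updates. Finally, the constants have not been optimized, and the separations proved here take effect only for very large $n$.
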